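# A Short Proof of the Soundness and Completeness of L-MARVEL

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit L-MARVEL, the recursive algorithm of Akbari, Mokhtarian, Ghassami and Kiyavash for learning a maximal ancestral graph (MAG) with latent and selection variables. Its correctness rests on a characterization of removable vertices, originally proved by repeatedly shortening paths and tracking which vertices change their collider status. We replace that analysis with a single substitution: a connecting path through the removed vertex is rerouted through its last child. This gives short proofs of the graphical characterization, the removability test, soundness and completeness, and the bound on the number of conditional independence tests. We also show that the chordality assumption used in the original proof cannot be dropped, and give a variant of the algorithm that does not need it.

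## 1 Introduction

Constraint-based methods recover a causal structure from conditional independence (CI) tests. When some variables are hidden or selected on, the structure is a MAG [11], and the FCI algorithm recovers its Markov equivalence class [12, 14], possibly with very many tests. Akbari et al. [1] reduced this cost by extending a recursive method for directed acyclic graphs (DAGs) [7]. Their algorithm, L-MARVEL, finds a *removable* vertex by tests within its Markov boundary, records its adjacencies, and discards it. Their main theorem states that the algorithm is sound and complete.

Most of the work in [1] goes into showing that a vertex $X$ satisfying two local conditions is removable. That proof treats separately the paths on which $X$ is a collider and those on which it is not. In each case it shortens the path one vertex at a time and re-examines the edge marks at every step. A third induction of this kind is used to bound the Markov boundary of $X$. The later treatments [8, 9] use graphs without undirected edges, and so do not cover selection bias.

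Our idea is to choose the detour once. Within the part of the graph relevant to a given separation, let $C$ be a *last child* of $X$, that is, a child that shares no child with $X$. Every other vertex in the Markov boundary of $X$ then reaches $C$ by a collider walk that avoids $X$ and points into $C$. Two such walks form a detour around $X$, whether or not $X$ was a collider. The same walks bound the size of the boundary.

The ingredients have precedents.

- Lemmas 1 and 2 are forms of the augmentation criterion of Richardson and Spirtes [11]. We prove them directly.
- Following a collider path until a vertex fails to be a parent is a familiar argument for discriminating paths [2], and it occurs in Lemma 3 of [1].
- A childless vertex is chosen in the proof of Proposition 2 of [1]. We also keep from [1] the treatment of undirected cycles, the existence argument for removable vertices, and the outline of the recursion.
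- For DAGs, induced subgraphs that preserve separation are studied under the name of collapsibility [13]. Heng et al. [4] characterize them by minimal separators and give a DAG version of Lemma 2(b).
- Closest in spirit, Leonelli [5] considers vertices of a DAG that are simplicial in the moral graph of every ancestral set containing them, and also uses a last child within such a set.

This paper contributes the following.

- One lemma, valid with all three edge types, replaces the three path inductions of [1] (Lemma 3).
- From it we derive Theorems 1–3 and Propositions 1–3 of [1], keeping their numbering. No result of [1] or [7] is assumed.
- A five-vertex example shows that the algorithm can fail without chordality. A small change makes it correct for every MAG (Appendix B).

Section 2 fixes notation and lists the outside facts we use. Section 3 describes the algorithm and states the results, which are proved in Appendix A.

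## 2 Preliminaries and problem description

### 2.1 Terminology

A *mixed graph* is finite and has at most one edge, of type $-$, $\to$ or $\leftrightarrow$, between two vertices. We write $Pa(X)$, $Ch(X)$, $Adj(X)$ and $Anc(X)$ for the parents, children, adjacent vertices and ancestors of $X$, with $X\in Anc(X)$. The *neighbors* $N(X)$ are joined to $X$ by an undirected edge, and the members of $Dis(X)$ by a path of bidirected edges. Put

$$Pa^+(X)=Pa(X)\cup Dis(X)\cup Pa(Dis(X))\cup N(X),\qquad \Delta^+_{\rm in}(\mathcal G)=\max_X|Pa^+(X)|.$$

The subgraph induced on $\mathbf A$ is $\mathcal G[\mathbf A]$. The *undirected part* of $\mathcal G$ consists of its undirected edges. It is *chordal* if it has no chordless cycle of length at least four.

A mixed graph is *ancestral* if it has no directed cycle, no bidirected edge between a vertex and one of its ancestors, and no arrowhead at an end of an undirected edge. In such a graph,

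$$P\in Anc(Q)\cap Adj(Q)\quad\Longrightarrow\quad P\to Q. \tag{1}$$

A *walk* may repeat vertices, and a *path* may not. An interior occurrence of a vertex is a *collider* if both of its edges on the walk have an arrowhead at it, and a *non-collider* otherwise. A *collider walk* or *collider path* has no non-colliders; a single edge qualifies. The set $Mb_{\mathcal G}(X)$ consists of the other vertices joined to $X$ by a collider path. We abbreviate $Mb_{\mathcal G[\mathbf A]}$ to $Mb_{\mathbf A}$.

Let $Y,Z\notin\mathbf W$ be distinct. A walk between them is *$\mathbf W$-open* if every occurrence of a vertex of $\mathbf W$ is a collider. As in [1], a path between them is *m-connecting given $\mathbf W$* if it is $\mathbf W$-open and its colliders lie in $Anc(\{Y,Z\}\cup\mathbf W)$. If there is no such path, $\mathbf W$ *separates* $Y$ and $Z$.

A *MAG* is an ancestral graph that is *maximal*, meaning that every non-adjacent pair has a separating set. Its *PAG* records its skeleton and the edge marks shared by all MAGs with the same separations.

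### 2.2 Problem description

Let $\mathcal D$ be a DAG on observed, latent and selection variables $\mathbf O\cup\mathbf L\cup\mathbf S$, and let $n=|\mathbf O|$. For $\mathbf V\subseteq\mathbf O$, let $\mathcal M_{\mathbf V}$ be the latent projection of $\mathcal D$ onto $\mathbf V$ given $\mathbf S$, and put $\mathcal M=\mathcal M_{\mathbf O}$. The distribution is *faithful* to $\mathcal D$: its CI relations are exactly the separations of $\mathcal D$. The task is to find the PAG of $\mathcal M$ from exact CI tests, all implicitly conditioned on $\mathbf S$.

We use four standard facts, on which [1] also relies.

- **F1** [11, Section 4]. $\mathcal M_{\mathbf V}$ is a MAG on $\mathbf V$. An edge between $Y$ and $Z$ has a tail at $Y$ exactly when $Y\in Anc_{\mathcal D}(\{Z\}\cup\mathbf S)$. A set $\mathbf W$ separates two vertices in $\mathcal M_{\mathbf V}$ exactly when $\mathbf W\cup\mathbf S$ separates them in $\mathcal D$.
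- **F2** [10]. Under faithfulness, the Markov boundary of $X$ within $\mathbf V$ is $Mb_{\mathcal M_{\mathbf V}}(X)$.
- **F3** [14]. Given the skeleton of a MAG and a separating set for each non-adjacent pair, the orientation rules R0–R10 produce its PAG.
- **F4** [3]. A non-empty chordal graph has a vertex whose neighbors are pairwise adjacent.

By F1 and faithfulness, whenever $\mathbf V$ contains $Y$, $Z$ and $\mathbf W$,

$$Y\perp\!\!\!\perp Z\mid\mathbf W\quad\Longleftrightarrow\quad \mathbf W\text{ separates }Y\text{ and }Z\text{ in }\mathcal M_{\mathbf V}. \tag{2}$$

## 3 L-MARVEL algorithm

The algorithm of [1] maintains a set $\mathbf V$ of remaining variables and a boundary $Mb(X)$ for each of them. Answers are stored, so no CI test is performed twice.

1. Set $\mathbf V=\mathbf O$ and compute all Markov boundaries with $O(n^2)$ tests. For distinct $X,Y$ with $Y\notin Mb(X)$, record $Mb(X)$ as a separating set.
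2. While $|\mathbf V|>1$, run a *round*, which examines the vertices $X$ in order of non-decreasing $|Mb(X)|$.
   - **FindAdjacent.** For each $Y\in Mb(X)$, search the subsets of $Mb(X)\setminus\{Y\}$ for a set separating $X$ and $Y$. Record that set, or record an edge if there is none.
   - **IsRemovable.** Apply the test of Section 3.1. If $X$ fails, move to the next vertex.
   - **UpdateMb.** If $X$ passes, update the boundaries as in Section 3.2, delete $X$ from $\mathbf V$, and end the round.
3. Orient the recorded skeleton by R0–R10.

**Definition 1 (Removable [1]).** A vertex $X$ of a MAG $\mathcal G$ on $\mathbf V$ is *removable* if $\mathcal G$ and $\mathcal G[\mathbf V\setminus\{X\}]$ agree on every separation statement that does not involve $X$.

**Theorem 1.** *A vertex $X$ of a MAG is removable exactly when both of the following hold.*

1. *Each child or neighbor of $X$ is adjacent to all other members of $Adj(X)$.*
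2. *If $(X,V_1,\dots,V_m,Z)$ is a collider path and a vertex $Y$ off this path has $X,V_1,\dots,V_m$ among its parents, then $Y$ is adjacent to $Z$.*

**Proposition 1.** *For $X\in\mathbf V\subseteq\mathbf O$, the equality $\mathcal M_{\mathbf V\setminus\{X\}}=\mathcal M_{\mathbf V}[\mathbf V\setminus\{X\}]$ holds exactly when $X$ is removable in $\mathcal M_{\mathbf V}$.*

### 3.1 Testing removability

A vertex $X$ *passes* if, for all distinct $Y\in Adj(X)$ and $Z\in Mb(X)$,

$$\exists\,\mathbf W:\ Y\perp\!\!\!\perp Z\mid\mathbf W\cup\{X\}\quad\Longrightarrow\quad\exists\,\mathbf W':\ Y\perp\!\!\!\perp Z\mid\mathbf W', \tag{T}$$

where $\mathbf W$ and $\mathbf W'$ range over subsets of $Mb(X)\setminus\{Y,Z\}$. This is the disjunction of the two conditions tested in [1], written as an implication.

**Theorem 2.** *Let the undirected part of $\mathcal M$ be chordal, and let $\varnothing\ne\mathbf V\subseteq\mathbf O$. With adjacencies and boundaries taken in $\mathcal M_{\mathbf V}$, the vertices that pass are exactly the removable vertices of $\mathcal M_{\mathbf V}$. At least one such vertex exists.*

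### 3.2 Updating Markov boundaries

When $X$ is removed, each pair $Y,Z\in Mb(X)$ is tested given $Mb(Y)\setminus\{X,Z\}$, where $Y$ is the member with the smaller boundary. If they are independent, the conditioning set is recorded and each is deleted from the other's boundary. The vertex $X$ is then deleted from every boundary.

### 3.3 Analysis

The main theorem is the following.

**Theorem 3.** *Let the distribution be faithful to $\mathcal D$, and let the undirected part of $\mathcal M$ be chordal. With exact CI tests, L-MARVEL terminates and returns the PAG of $\mathcal M$.*

In [1], chordless undirected cycles are excluded in Section 3.1 and Appendix D. The exclusion is not repeated in the statement of Theorem 3 there, but its proof uses it. Our Appendix B shows that the theorem is false without it.

**Proposition 2.** *Every removable vertex $X$ of a MAG $\mathcal G$ satisfies $|Mb_{\mathcal G}(X)|\le\Delta^+_{\rm in}(\mathcal G)$.*

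**Proposition 3.** *In the setting of Theorem 3, L-MARVEL performs $O(n^2+n\Delta^2 2^{\Delta})$ CI tests, where $\Delta=\Delta^+_{\rm in}(\mathcal M)$.*

## 4 Concluding remarks

The correctness and the efficiency of L-MARVEL have a common source: a last child of a removable vertex inherits its collider connections. Paths can therefore avoid the vertex, and its boundary is no larger than a single set $Pa^+$. The lower bound for arbitrary constraint-based algorithms in [1] is a separate result, which we have not revisited.

## References

1. S. Akbari, E. Mokhtarian, A. Ghassami, N. Kiyavash. Recursive causal structure learning in the presence of latent variables and selection bias. *NeurIPS*, 2021. arXiv:2110.12036.
2. R. A. Ali, T. S. Richardson, P. Spirtes. Markov equivalence for ancestral graphs. *Ann. Statist.* 37:2808–2837, 2009.
3. G. A. Dirac. On rigid circuit graphs. *Abh. Math. Sem. Univ. Hamburg* 25:71–76, 1961.
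4. P. Heng, Y. Sun, J. Guo. Structural dimension reduction in Bayesian networks. arXiv:2601.08236, 2026.
5. M. Leonelli. Schur multipliers, vanishing minors and Gaussian conditional independence. arXiv:2611.20982, 2026.
6. C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.
7. E. Mokhtarian, S. Akbari, A. Ghassami, N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. *KDD Workshop on Causal Discovery*, 2021. arXiv:2010.04992.
8. E. Mokhtarian, S. Elahi, S. Akbari, N. Kiyavash. Recursive causal discovery. arXiv:2403.09300, 2024.
9. E. Mokhtarian, M. Khorasani, J. Etesami, N. Kiyavash. Novel ordering-based approaches for causal structure learning in the presence of unobserved variables. *AAAI*, 2023.
10. J.-P. Pellet, A. Elisseeff. Finding latent causes in causal networks: an efficient approach based on Markov blankets. *NeurIPS*, 2008.
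11. T. Richardson, P. Spirtes. Ancestral graph Markov models. *Ann. Statist.* 30:962–1030, 2002.
12. P. Spirtes, C. Glymour, R. Scheines. *Causation, Prediction, and Search*, 2nd ed. MIT Press, 2000.
13. X. Xie, Z. Geng. Collapsibility for directed acyclic graphs. *Scand. J. Statist.* 36:185–203, 2009.
14. J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172:1873–1896, 2008.

# Appendix

## A Proofs

### A.1 Preliminary lemmas

Let $\mathcal G$ be ancestral. Let $\mathbf U$ be the set of vertices at which no edge has an arrowhead, and put $cl(\mathbf T)=Anc(\mathbf T)\cup\mathbf U$. Members of $\mathbf U$ have no parents, so $cl(cl(\mathbf T))=cl(\mathbf T)$.

**Lemma 1.**

(a) *A $\mathbf W$-open walk between $Y$ and $Z$ contains a $\mathbf W$-open path between them. In particular, a collider walk with distinct ends contains a collider path with the same ends.*

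(b) *A path between $Y$ and $Z$ is m-connecting given $\mathbf W$ exactly when it is $\mathbf W$-open and lies in $cl(\{Y,Z\}\cup\mathbf W)$.*

*Proof.* (a) While some vertex repeats, cut out the part between two of its occurrences. If that vertex is in $\mathbf W$, both occurrences were colliders, so the merged one is too. For the second claim, let $\mathbf W$ consist of all vertices except the ends.

(b) The condition is sufficient because no collider is in $\mathbf U$. For necessity, only a non-collider $T\notin\mathbf U$ needs checking. One of its edges on the path is directed away from $T$. In that direction the path stays directed until it meets a collider or an end. Hence $T\in Anc(\{Y,Z\}\cup\mathbf W)$. ∎

**Lemma 2.**

(a) *Let $Y,Z\in\mathbf A=cl(\mathbf A)$ be distinct, and let $Mb_{\mathbf A}(Y)\setminus\{Z\}\subseteq\mathbf W\subseteq\mathbf A\setminus\{Y,Z\}$. Then $\mathbf W$ separates $Y$ and $Z$ in $\mathcal G$ exactly when $Z\notin Mb_{\mathbf A}(Y)$.*

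(b) *If $\mathcal G$ is a MAG and $Y,Z$ are non-adjacent, then $Mb_{\mathbf A}(Y)$ separates them, where $\mathbf A=cl(\{Y,Z\})$.*

*Proof.* (a) A collider path from $Y$ to $Z$ in $\mathbf A$ has its interior in $\mathbf W$, so it is m-connecting. Conversely, an m-connecting path lies in $\mathbf A$ by Lemma 1(b). It is a collider path, since its first non-collider would belong to $Mb_{\mathbf A}(Y)\setminus\{Z\}\subseteq\mathbf W$.

(b) By Lemma 1(b), a collider path from $Y$ to $Z$ in $\mathbf A$ would be m-connecting given every set, contrary to maximality. Thus $Z\notin Mb_{\mathbf A}(Y)$, and (a) applies. ∎

### A.2 Removable variables

An *obstruction at $X$* is a path $(Y,X,V_1,\dots,V_m,Z)$, with $m\ge0$, such that

- $Y$ and $Z$ are non-adjacent,
- $Y\in Ch(X)\cup N(X)$, and
- each $V_i$ is a collider on the path and a parent of $Y$.

If $m\ge1$, then $Y$ has a parent and hence no neighbor, so $X\to Y$. The two conditions of Theorem 1 therefore say precisely that there is no obstruction at $X$. The only non-collider of an obstruction is $X$, and its colliders are ancestors of $Y$. Consequently,

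$$\text{every set separating the ends of an obstruction at }X\text{ contains }X. \tag{3}$$

Call $C\in Ch(X)$ a *last child* of $X$ if $Ch(C)\cap Ch(X)=\varnothing$. By acyclicity, a vertex with a child has a last child.

**Lemma 3 (Last child).** *Let $\mathcal G$ be an ancestral graph with no obstruction at $X$, and let $C$ be a last child of $X$. For each $P\in Mb_{\mathcal G}(X)\setminus\{C\}$, some collider walk from $C$ to $P$ avoids $X$ and starts with an arrowhead at $C$.*

*Proof.* If $P\to C$, use that edge. Otherwise, take a collider path $(X=V_0,\dots,V_k=P)$, and let $V_i$ be its first vertex outside $Pa(C)$. Then $i\ge1$. If $V_i=C$, use $(V_i,\dots,V_k)$.

If $V_i\ne C$, then $V_i$ is adjacent to $C$, because $(C,V_0,\dots,V_i)$ is not an obstruction. Suppose $C\to V_i$. Then $V_{i-1}\to C\to V_i$, so $V_{i-1}\to V_i$ by (1). This is impossible for $i>1$ because $V_{i-1}$ is a collider, and for $i=1$ because $C$ is a last child. The edge is not $V_i\to C$ by the choice of $i$, and it is not undirected because $C$ has a parent. Hence $C\leftrightarrow V_i$, and $(C,V_i,\dots,V_k)$ is the required walk. ∎

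**Proof of Theorem 1.** Let $\mathcal G$ be the MAG, and let $\mathcal H$ be obtained by deleting $X$. We prove that three statements are equivalent:

- (i) $X$ is removable.
- (ii) Whenever $\mathbf W\cup\{X\}$ separates two vertices in $\mathcal G$, with $X\notin\mathbf W$, so does $\mathbf W$.
- (iii) There is no obstruction at $X$.

*(i) ⇒ (ii).* A path that is m-connecting given $\mathbf W$ in $\mathcal H$ is m-connecting given $\mathbf W\cup\{X\}$ in $\mathcal G$. So $\mathbf W$ separates the pair in $\mathcal H$, and by (i) also in $\mathcal G$.

*(ii) ⇒ (iii).* By maximality and (ii), the ends of an obstruction would have a separating set without $X$. This contradicts (3).

*(iii) ⇒ (i).* If $P\to X\to Q$, then $P$ and $Q$ are adjacent by (iii), and $P\to Q$ by (1). Deleting $X$ therefore preserves ancestry among the other vertices, so a path avoiding $X$ is m-connecting in $\mathcal G$ exactly when it is so in $\mathcal H$.

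It remains to reroute a path $\pi$ through $X$ that m-connects $Y$ and $Z$ given $\mathbf W$, where $X\notin\{Y,Z\}\cup\mathbf W$. By Lemma 1(b), $\pi$ lies in $\mathbf A=cl(\{Y,Z\}\cup\mathbf W)$. On the two sides of $X$ along $\pi$, let $P$ and $Q$ be the nearest vertices outside $\mathbf W$. The vertices between them and $X$ are in $\mathbf W$ and hence are colliders, so $P,Q\in Mb_{\mathbf A}(X)$. We claim that a collider walk in $\mathbf A\setminus\{X\}$ joins $P$ and $Q$.

- Suppose $X$ has a child in $\mathbf A$. The induced subgraph $\mathcal G[\mathbf A]$ is ancestral and has no obstruction at $X$. Apply Lemma 3 in it, and join the walks to $P$ and $Q$ at the last child $C$, which becomes a collider. If $C$ equals $P$ or $Q$, one walk suffices.
- Otherwise $X\notin Anc(\{Y,Z\}\cup\mathbf W)$, so $X\in\mathbf U$, and both edges of $\pi$ at $X$ are undirected. Their other ends cannot be colliders, so they are $P$ and $Q$. These are adjacent by (iii).

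Substitute this walk for the segment of $\pi$ between $P$ and $Q$. Since $P,Q\notin\mathbf W$, the result is a $\mathbf W$-open walk in $\mathbf A\setminus\{X\}$. By Lemma 1, it contains an m-connecting path between $Y$ and $Z$ that avoids $X$. ∎

### A.3 Main results

**Proof of Proposition 1.** By (2), the two projections agree on separations not involving $X$, so the equality implies removability. Conversely, let $X$ be removable. By (ii), a pair in $\mathbf V\setminus\{X\}$ has a separating set in $\mathbf V$ exactly when it has one in $\mathbf V\setminus\{X\}$. Both projections are maximal, so they have the same adjacencies on $\mathbf V\setminus\{X\}$. Their marks agree by F1. ∎

**Proof of Theorem 2.** The undirected part of $\mathcal G=\mathcal M_{\mathbf V}$ is chordal. This is immediate when $\mathcal G$ is an induced subgraph of $\mathcal M$, the only case needed for Theorem 3. Lemma 4 in Appendix B covers arbitrary $\mathbf V$.

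A removable vertex passes by (ii). If $X$ is not removable, take an obstruction $(Y,X,V_1,\dots,V_m,Z)$. Then $Y\in Adj(X)$ and $Z\in Mb(X)$. By (3), this pair violates (T) as soon as some subset of $Mb(X)\cup\{X\}$ separates it. We find such a subset.

*Case 1: an end is a child of $X$.* We may assume that $X\to Y$ and $Y\notin Anc(Z)$:

- If $m\ge1$, then $X\to Y$ already holds, and $Y\in Anc(Z)$ would give $V_m\to Z$ by (1), although $V_m$ is a collider.
- If $m=0$, name the ends so that $X\to Y$. Should $Y\in Anc(Z)$, then $X\to Z$ by (1), and we exchange the names.

Now $Y$ has no neighbor, and no child in $\mathbf A=cl(\{Y,Z\})$. Every collider path from $Y$ in $\mathbf A$ thus starts with an arrowhead at $Y$, and prefixing $X\to Y$ gives a collider walk. By Lemma 1(a), $Mb_{\mathbf A}(Y)\subseteq Mb(X)\cup\{X\}$. By Lemma 2(b), $Mb_{\mathbf A}(Y)$ separates $Y$ and $Z$.

*Case 2: neither end is a child of $X$.* Then $m=0$ and the obstruction is $Y-X-Z$. Take $\mathbf W=(\{X\}\cup N(X))\setminus\{Y,Z\}$. By Lemma 1(b), an m-connecting path would lie in $\mathbf U$, so it would be undirected and avoid $\mathbf W$. A shortest undirected path from $Y$ to $Z$ avoiding $\mathbf W$ would form with $X$ a chordless cycle of length at least four. Hence $\mathbf W$ separates $Y$ and $Z$.

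Finally, we exhibit a vertex with no obstruction. If some vertex has an arrowhead, follow directed edges from it to a childless vertex. That vertex has an arrowhead, and so has no neighbors either. Otherwise $\mathcal G$ is undirected, and F4 supplies the vertex. ∎

**Proof of Theorem 3.** We show that each round starts with $\mathcal M_{\mathbf V}=\mathcal M[\mathbf V]$ and with the stored boundaries equal to those of this graph. This holds initially by F2.

Suppose it holds at the start of a round. FindAdjacent is correct by Lemma 2(b), since $Mb_{\mathbf A}(X)\subseteq Mb(X)$. By Theorem 2, the round deletes some vertex $X$, and $X$ is removable. By Proposition 1, the next projection is $\mathcal H=\mathcal M[\mathbf V\setminus\{X\}]$.

A collider path through $X$ has both ends in $Mb(X)$, so only pairs $Y,Z\in Mb(X)$ can need an update. For such a pair, the conditioning set used contains $Mb_{\mathcal H}(Y)\setminus\{Z\}$. Apply Lemma 2(a) to $\mathcal H$, with $\mathbf A$ its whole vertex set: the test gives independence exactly when $Z\notin Mb_{\mathcal H}(Y)$. This restores the invariant, and the loop ends after $n-1$ rounds.

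Consider any pair in the round that deletes its first member. If the other member is in its boundary, FindAdjacent settles the pair. If not, a separating set was recorded in step 1 or in an earlier update. The algorithm therefore obtains the skeleton of $\mathcal M$ and a separating set for every non-adjacent pair. By F3, it returns the PAG. ∎

**Proof of Proposition 2.** On a collider walk that starts with an arrowhead at a vertex $T$, all edges but the last are bidirected, and the last has an arrowhead at the penultimate vertex. Such a walk ends in $Pa^+(T)\cup\{T\}$.

If $X$ has no child, each collider path from $X$ is of this kind or is a single undirected edge, so $Mb(X)\subseteq Pa^+(X)$. Otherwise, for a last child $C$, Lemma 3 gives

$$(Mb(X)\setminus\{C\})\cup\{X\}\subseteq Pa^+(C),$$

and the left side has $|Mb(X)|$ elements. ∎

**Proof of Proposition 3.** Each round works in an induced subgraph of $\mathcal M$ and stops at a removable vertex. By Proposition 2 and the order of examination, every examined vertex has a boundary of size at most $\Delta$.

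Let $\mathbf B$ be the boundary of $X$ when $X$ is first examined. Boundaries only shrink, so all tests ever made by FindAdjacent and IsRemovable for $X$ involve only $\mathbf B\cup\{X\}$. There are at most $\binom{\Delta+1}{2}2^{\Delta-1}$ such tests. Deleting $X$ costs at most $\binom{\Delta}{2}$ more. Summing over $X$ and adding step 1 gives the bound. ∎

## B The excluded structure

We first check that chordality passes to every projection. This is needed only for Theorem 2 with arbitrary $\mathbf V$.

**Lemma 4.** *If the undirected part of $\mathcal M$ is chordal, so is that of every $\mathcal M_{\mathbf V}$.*

*Proof.* Let $\mathbf R=Anc_{\mathcal D}(\mathbf S)$. By F1 and the acyclicity of $\mathcal D$, members of $\mathbf R$ have no arrowheads in any projection, and an edge is undirected exactly when both ends are in $\mathbf R$. By Lemma 1(b), separation statements within $\mathbf R\cap\mathbf V$ are those of the undirected graph $\mathcal K_{\mathbf V}=\mathcal M_{\mathbf V}[\mathbf R\cap\mathbf V]$.

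It suffices to delete one vertex $T$ from $\mathbf V$. Two vertices of $\mathcal K_{\mathbf V\setminus\{T\}}$ are non-adjacent exactly when its remaining vertices separate them. By (2), this happens exactly when, in $\mathcal K_{\mathbf V}$, they are neither adjacent nor both neighbors of $T$. The only new edges are therefore those that make $N(T)$ a clique.

A chordless cycle of length at least four in $\mathcal K_{\mathbf V\setminus\{T\}}$ has at most two vertices in this clique, and hence at most one new edge. Routing that edge, if present, through $T$ gives a chordless cycle of length at least four in $\mathcal K_{\mathbf V}$. ∎

**Theorem 3 fails without chordality.** Let $\mathcal M$ consist of the cycle $X-Y-T-Z-X$ and the edges $Y\to C$, $T\to C$ and $Z\to C$. It is the projection of the DAG in which each undirected edge is replaced by a selection variable that is a common child of its ends. This DAG has a faithful distribution [6].

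Here $Mb(X)=\{Y,Z\}$, while every other boundary has at least three members, so $X$ is examined first. The path $Y-T-Z$ is m-connecting given $\{X\}$, so $X$ passes and is deleted.

The vertices $Y$ and $Z$ start in each other's boundaries because of $Y\to C\leftarrow Z$. No test after $X$ passes conditions on $X$, so the path $Y-X-Z$ makes them dependent in every remaining test. The algorithm thus records an edge between $Y$ and $Z$, which is not in $\mathcal M$.

**A variant for every MAG.** Make two changes. In (T), let $\mathbf W$ and $\mathbf W'$ range over subsets of $Mb(Y)\setminus\{X,Z\}$. If no vertex passes in a round, go to step 3.

If $X$ has an obstruction with ends $Y$ and $Z$, Lemma 2(b) gives a separating set inside $Mb(Y)$, so $X$ fails the modified test by (3). Only removable vertices are therefore deleted, and the invariant in the proof of Theorem 3 persists. If no vertex passes, FindAdjacent has been run on every remaining vertex, so all remaining pairs are settled.

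Hence the variant is sound and complete under faithfulness alone. We do not claim the bound of Proposition 3 for it.
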